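# The efficiency cost of avoiding spurious optima of marginal contrasts in blind source separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Negentropy is the most efficient contrast for extracting a source, but it can have spurious maxima. Kurtosis has none, but it can be very inefficient. This paper proves that the conflict is unavoidable for all contrasts which depend only on the distribution of one output and have an influence function. Efficiency is measured by the asymptotic variance of the estimating equation, relative to negentropy. For every η > 0, there is a symmetric, strongly log-concave source density on which all such contrasts without spurious maxima have efficiency at most η. If such a contrast is also continuous, its efficiency comes arbitrarily close to zero in every χ² neighborhood of every density in a broad smooth class. For weakly non Gaussian sources, the best locally uniform limiting efficiency of these continuous contrasts is found exactly. It is that of the best single cumulant, and one explicit contrast attains it for all directions of departure from normality.**

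***Index Terms*—Blind source separation. Independent component analysis. Spurious optima. Asymptotic efficiency. Cumulants.**

## I. Introduction

In blind source separation one observes $\mathbf X=\mathbf{AS}$, where $\mathbf A$ is an unknown invertible matrix and the sources $S_1,\dots,S_K$ are independent, with zero mean and unit variance. An output of unit variance has the form $Y=\mathbf w^{\mathrm T}\mathbf S$ with $\|\mathbf w\|=1$. Deflation methods maximize a *marginal contrast* $\Phi(Y)$, that is, a function of the distribution of $Y$. Simultaneous methods minimize

$$C(\mathbf B)=\sum_{i=1}^K[\log\sigma_i-\Phi(Y_i/\sigma_i)]-\log|\det\mathbf B|,\tag{1}$$

where $\mathbf Y=\mathbf{BX}$ and $\sigma_i^2=\mathrm{var}(Y_i)$. When $\Phi$ is the negentropy, (1) is the mutual information up to a constant. A local maximum of $\Phi(\mathbf w^{\mathrm T}\mathbf S)$ is called *spurious* if $\mathbf w$ has at least two nonzero entries, the sources not being all Gaussian.

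Negentropy gives the smallest asymptotic variance [1]–[3]. However, Pham and Vrins [4] proved that it has spurious maxima for certain bimodal sources, and that the mutual information then has spurious minima. General multimodal sources are studied in [5]. The recent examples of Luo [6] imply that negentropy can fail in this way even for log-concave sources, and spurious solutions are also known for the usual FastICA nonlinearities [7]. On the other hand, the absolute kurtosis [8] and, for bounded sources, the range [9] have no spurious optima. The entropy and cumulant families are compared in [10].

These works examine particular contrasts. They leave open whether a better designed contrast could be nearly as accurate as negentropy and as safe as kurtosis. We answer this question for all marginal contrasts having an influence function.

1. An explicit efficiency threshold forces a spurious optimum, both in deflation and in (1) (Theorem 1). For the example of [4] the threshold tends to $1/2$ as the modes narrow. For suitable log-concave sources it is arbitrarily small.
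2. A continuous contrast without spurious maxima cannot have efficiency bounded away from zero on any χ² neighborhood in the class of densities defined below (Theorem 2).
3. Near the Gaussian distribution, the best locally uniform efficiency of such a contrast is the largest fraction of the excess Fisher information carried by a single cumulant (Theorem 3).

The results concern exact contrasts, as in [4]. They do not cover criteria built on the joint output distribution other than (1), nor procedures which find a rough solution with one criterion and refine it with another [11], [12]. They show that a single marginal contrast cannot do the work of both stages.

## II. Contrasts and their efficiency

### A. Densities and contrasts

Let $\phi_\tau$ be the centered normal density with variance $\tau^2$, and $\phi=\phi_1$. Let $\mathcal E$ be the set of smooth functions each of whose derivatives, order zero included, is bounded by $Ce^{C|y|}$ for some $C$. A family is *bounded in* $\mathcal E$ if these constants are common to its members. A sequence *converges in* $\mathcal E$ if it is bounded and each derivative converges pointwise.

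Let $\mathcal D_\tau$ be the set of densities $\phi_\tau f$ with zero mean, unit variance and $f,1/f\in\mathcal E$, and let $\mathcal D=\bigcup_\tau\mathcal D_\tau$. After standardization, any bounded variable plus independent Gaussian noise has a density in $\mathcal D$. All lemmas are proved in the Appendix.

*Lemma 1:* Let $f_1,\dots,f_K\in\mathcal E$, possibly complex. For $\|\mathbf w\|=1$, the image of the measure $\prod_i\phi_\tau(x_i)f_i(x_i)\,d\mathbf x$ under $\mathbf x\mapsto\mathbf w^{\mathrm T}\mathbf x$ has density $\phi_\tau(y)f(\mathbf w,y)$. The function $f$ is smooth, and each partial derivative is $O(e^{C|y|})$ uniformly in $\mathbf w$. If $f_i>0$ and $1/f_i\in\mathcal E$, the same holds for $1/f$.

Thus outputs of sources in $\mathcal D_\tau$ remain in $\mathcal D_\tau$. A *contrast* is any real function $\Phi$ on $\mathcal D$. It is *continuous* if $\Phi(p_n)\to\Phi(q)$ whenever $p_n/q\to1$ in $\mathcal E$. Following the terminology of [9], it is *discriminant* if it has no spurious maximum for any two sources from the same $\mathcal D_\tau$. Asking this only of two smooth sources makes our negative results stronger.

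Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(q)$. An absolutely continuous $G$, with $G,G'\in L^2(q)$, is an *influence function* of $\Phi$ at $q$ if

$$\frac{\Phi(p_n)-\Phi(q)}{t_n}\to\langle G,r\rangle\tag{2}$$

whenever $p_n=(1+t_nr_n)q\in\mathcal D$, $t_n\downarrow0$ and $r_n\to r$ in $\mathcal E$.

To include maxima of several contrasts, we also allow a finite set of such $G$, and require only that every limit point of the quotient in (2) equal $\langle G,r\rangle$ for one of them. In either case we call $\Phi$ *differentiable at* $q$. It is *regular* if it is continuous, and differentiable at every non Gaussian $q\in\mathcal D$.

Cumulants and expectations of functions in $\mathcal E$ are regular. So is the negentropy, with $G=\log(q/\phi)$. Indeed, its increment is $t_n\langle G,r_n\rangle$ plus a Kullback–Leibler divergence, which is at most $t_n^2\|r_n\|^2$.

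### B. Efficiency

Let $q$ be non Gaussian, with score function $\psi=-q'/q$, and put $\rho(y)=\psi(y)-y$. The function $\rho$ is orthogonal to $1$ and $y$, and $\|\rho\|^2$ is the Fisher information minus one. The *estimating function* $g$ is $G'$ minus its projection on the span of $1$ and $y$.

If $rq=-(uq)'$, where $u\in\mathcal E$ is orthogonal to $1$ and $y$, integration by parts gives

$$\langle G,r\rangle=\langle g,u\rangle.\tag{3}$$

There is no boundary term, since $Guq$ and its derivative are integrable. In particular, the stationarity condition of $\Phi$ is $\mathrm E[g(Y)Z]=0$ for all outputs $Z$ uncorrelated with $Y$.

Suppose the empirical version of this equation is solved, with $n$ whitened samples, near a source of density $q$. Under the usual conditions, each other source then enters the output with a coefficient of asymptotic variance $\|g\|^2/(n\langle g,\rho\rangle^2)$ [1]–[3]. The minimum $1/(n\|\rho\|^2)$ is reached by negentropy, for which $g=-\rho$. We therefore define the *efficiency* of $\Phi$ at $q$ as

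$$e(q)=\frac{\langle g,\rho\rangle^2}{\|g\|^2\|\rho\|^2}\quad\text{if }\langle g,\rho\rangle<0,\tag{4}$$

and $e(q)=0$ otherwise. The sign condition says that a source of density $q$ is a nondegenerate local maximum, by the calculation of Section III-A. If there are several $G$, we take the smallest value.

We shall use the following consequence of (4), valid for every estimating function:

$$\|\rho-\lambda u\|^2<e(q)\|\rho\|^2\ \text{ for some }\lambda\ge0\quad\Longrightarrow\quad\langle g,u\rangle<0.\tag{5}$$

Indeed, $\lambda\langle g,u\rangle\le\langle g,\rho\rangle+\|g\|\,\|\rho-\lambda u\|<0$. It has an integrated form.

*Lemma 2:* Let $\Phi$ be regular and $p_0,p_1\in\mathcal D_\tau$. Put $p_s=(1-s)p_0+sp_1$ and $P(y)=\int_y^\infty(p_1-p_0)$. Suppose that for each $s\in[0,1]$, $p_s$ is non Gaussian and

$$\min_{\lambda\ge0}\int\frac{(p_s'+yp_s-\lambda P)^2}{p_s}\,dy<e(p_s)\int\frac{(p_s'+yp_s)^2}{p_s}\,dy.\tag{6}$$

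Then $\Phi(p_0)<\Phi(p_1)$.

## III. Spurious maxima of efficient contrasts

### A. Second order expansion of a general contrast

Let the sources have the same even, non Gaussian density in $\mathcal D$. For $2\le k\le K$, let $q_k$ be the density of $Y=(S_1+\dots+S_k)/\sqrt k$, which is non Gaussian by Cramér's theorem. With $\psi$, $\rho$ and the norm referring to $q_k$, define

$$V(y)=\tfrac12\mathrm E[(S_1-S_2)^2\mid Y=y],\qquad\omega=V\psi-V'-y,$$

$$\eta_k=\min_{\lambda\ge0}\frac{\|\rho-\lambda\omega\|^2}{\|\rho\|^2}.\tag{7}$$

By Lemma 1, $V$ and $\omega$ belong to $\mathcal E$. Since $\mathrm E V(Y)=1$, the function $\omega$ is orthogonal to $1$ and $y$. The number $\eta_k$ depends on the sources only.

*Theorem 1:* Let $\Phi$ be any contrast which is differentiable at $q_k$ and satisfies $e(q_k)>\eta_k$. Then every $\mathbf w$ having $k$ entries $\pm1/\sqrt k$, and the others zero, is a strict spurious maximum.

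If moreover $k=K$ and $\mathbf M$ is a Hadamard matrix of order $K$, then $\mathbf{MA}^{-1}$ is a local minimum of (1), strict up to row scaling.

*Proof:* By symmetry we may assume $\mathbf w^{\mathrm T}\mathbf S=Y$. Let $\mathbf v$ be a unit vector orthogonal to $\mathbf w$, and put $Z=\mathbf v^{\mathrm T}\mathbf S$ and $\alpha=\sum_{i\le k}v_i^2$. As in [4], we use exchangeability. Given $Y$, the first $k$ sources are exchangeable and the others are independent of them. Since $\sum_{i\le k}v_i=0$,

$$\mathrm E[Z|Y]=0,\qquad\mathrm E[Z^2|Y]=V_\alpha(Y),\qquad V_\alpha=1-\alpha+\alpha V.$$

Let $p_\theta$ be the density of $Y\cos\theta+Z\sin\theta$. For a test function $F$, the first two derivatives of $\int Fp_\theta$ at $\theta=0$ are $0$ and $\mathrm E[F''(Y)Z^2-F'(Y)Y]$. Hence at $\theta=0$ we have $\partial_\theta p_\theta=0$ and

$$\partial_\theta^2p_\theta=(V_\alpha q_k)''+(yq_k)'=-\{[(1-\alpha)\rho+\alpha\omega]q_k\}'.$$

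Any sequence of unit vectors tending to $\mathbf w$, and distinct from it, has a subsequence $\mathbf w_n=\mathbf w\cos\theta_n+\mathbf v_n\sin\theta_n$ with $\theta_n\downarrow0$ and $\mathbf v_n\to\mathbf v$. By Lemma 1 and Taylor's formula, (2) applies with $t_n=\theta_n^2/2$. By (3), every limit point of $2[\Phi(\mathbf w_n^{\mathrm T}\mathbf S)-\Phi(Y)]/\theta_n^2$ equals

$$(1-\alpha)\langle g,\rho\rangle+\alpha\langle g,\omega\rangle\tag{8}$$

for some estimating function $g$. The first inner product is negative because $e(q_k)>0$. The second is negative by (5) and (7). This proves the first assertion.

For the second, let $\mathbf w_i^{\mathrm T}$ be the rows of $\mathbf W=\mathbf{BA}$. Up to a constant, (1) is the sum of $-\sum_i\Phi(Y_i/\sigma_i)$ and $\sum_i\log\|\mathbf w_i\|-\log|\det\mathbf W|$. At $\mathbf W=\mathbf M$, the first term has a local minimum, strict up to row scaling. The second has a global minimum there by Hadamard's inequality. ∎

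Integration by parts gives $\langle\rho,\omega\rangle=\mathrm E[V(Y)\psi'(Y)]-1$. Thus $\eta_2<1$ is exactly the condition found in [4], which corresponds to the case $e=1$.

The threshold in Theorem 1 cannot be lowered. Suppose $0<\eta_k<1$ and let $\lambda$ be the minimizer in (7). The contrast $\mathrm E\,G(Y)$ with $G'=-\rho+(\lambda+\delta)\omega$ has efficiency tending to $\eta_k$ as $\delta\downarrow0$, and it makes (8) positive for $\alpha=1$.

### B. Size of the threshold

We begin with the sources of [4].

*Lemma 3:* Let $S_i=(U_i+\sigma N_i)/\sqrt{1+\sigma^2}$, where the $U_i$ are uniform on $\{-1,1\}$ and the $N_i$ are standard normal, all independent. Then

$$\lim_{\sigma\to0}\eta_k=\frac1{1+k(k-1)/2}.$$

For small $\sigma$, the spurious optimum of [4] is therefore shared by every contrast whose efficiency on the trimodal density $q_2$ exceeds $1/2$ by a fixed margin. Other sources give a far smaller threshold.

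*Lemma 4:* Let the source density be the standardized version of a density proportional to $\phi(x)(1+a\cos Tx)$, where $T^{-3}\le a\le1/2$. There is a constant $C$, depending only on $k$, such that for $T\ge C$,

$$\|\omega-\rho\|\le CT^3e^{-T^2/4},\qquad\|\rho\|\ge a^kT/C.$$

Taking $\lambda=1$ in (7) gives $\eta_k\le e^{-T^2/3}$ for large $T$. For $a=T^{-3}$, the logarithm of the source density has second derivative $-1+O(1/T)$. This density is then strongly log-concave, and so is $q_k$, since convolution preserves that property. Theorem 1 now yields the following.

*Corollary 1:* Let $\eta>0$.

(a) There is an even, strongly log-concave, non Gaussian $q\in\mathcal D$ such that every discriminant contrast differentiable at $q$ has $e(q)\le\eta$.

(b) For each $K\ge2$, there is an even, strongly log-concave source density for which every contrast differentiable at $q_2,\dots,q_K$, with efficiency above $\eta$ at each, has at least $3^K-2K-1$ strict spurious maxima.

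The loss is also large in absolute terms. Take $a=1/2$ and consider a source of density $q_2$. Negentropy extracts it with asymptotic variance $O(T^{-2})/n$. For a discriminant contrast differentiable at $q_2$, that variance is at least

$$\frac1{n\,\eta_2\|\rho\|^2}\ge\frac1{n\|\omega-\rho\|^2}\ge\frac{e^{T^2/3}}n$$

for large $T$. The reason is that $V$ is almost constant. To second order, a marginal contrast can then hardly distinguish the mixture from a true source having the same density.

### C. Arbitrary source densities

The obstruction is not confined to densities with a Gaussian envelope.

*Theorem 2:* Let $\Phi$ be regular and discriminant. For every $p\in\mathcal D$ and $a>0$, the infimum of $e(q)$ over the non Gaussian $q\in\mathcal D$ with $\int(q-p)^2/p\le a^2$ is zero.

The proof uses a source whose density is $p$ with a fine ripple. Mixing in a little of a bimodal source first erases the ripple and then restores it.

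*Lemma 5:* Let $p\in\mathcal D_\tau$ and $0<a\le1/2$. There is a constant $C$ such that, for each large $T$, there are two non Gaussian sources in $\mathcal D_\tau$ and angles $0<\theta_-<\theta_0<\theta_+<\pi/2$ with the following property.

Let $p_1$ be the density of $S_1\cos\theta+S_2\sin\theta$ at $\theta_0$, and $p_0$ its density at either $\theta_-$ or $\theta_+$. Then for all $s\in[0,1]$, one has $\int(p_s-p)^2/p\le a^2$, the left side of (6) is at most $C$, and the integral on its right side is at least $T^2/C$.

*Proof of Theorem 2:* We may assume $a\le1/2$. If the infimum were positive, (6) would hold on both segments for large $T$. By Lemma 2, the contrast would be larger at $\theta_0$ than at $\theta_-$ and $\theta_+$. Being continuous, it would have a local maximum between these two angles, which is spurious. ∎

## IV. The best discriminant contrast for weakly non Gaussian sources

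### A. The optimal efficiency

Let $H_k$ be the Hermite polynomials, orthonormal in $L^2(\phi)$. Let $\mathcal H$ be the space of functions $h=\sum_{k\ge3}h_kH_k$ such that

$$\|h\|_{\mathcal H}^2=\int h'^2\phi=\sum_kkh_k^2<\infty.$$

Given positive $\varepsilon_n\to0$, we say that $p_n=\phi(1+\varepsilon_nf_n)$ has *direction* $h$ if the $f_n\in\mathcal H$ are smooth, each is bounded together with all its derivatives, and

$$\|f_n-h\|_{\mathcal H}\to0,\qquad\varepsilon_n\sup(|f_n|+|f_n'|+|f_n''|)\to0.\tag{9}$$

For large $n$, such $p_n$ lie in $\mathcal D_1$ and are strongly log-concave.

Sequences with direction $h$ exist for every $h$ and every $(\varepsilon_n)$. Approximate $h$ by smooth compactly supported functions, correct three moments with three fixed such functions, and let the approximation improve slowly enough.

For $h\ne0$, the *locally uniform efficiency* $\underline e(h)$ of a contrast is the infimum of $\liminf e(p_n)$ over all $(\varepsilon_n)$ and all sequences with direction $h$. Let $\kappa_k$ denote the cumulant of order $k$.

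*Theorem 3:* Every regular discriminant contrast satisfies, for all nonzero $h\in\mathcal H$,

$$\underline e(h)\le e^*(h)\triangleq\frac{\max_kkh_k^2}{\sum_kkh_k^2}.\tag{10}$$

Equality holds for all such $h$ for the regular contrast

$$\Phi^*(Y)=\max_{k\ge3}\frac{|\kappa_k(Y)|}{\sqrt{(k-1)!}+k^{3k}|\kappa_k(Y)|}.\tag{11}$$

This contrast has no spurious maximum, for any number of sources having moments of all orders.

The terms in (10) are the limits of $\kappa_k^2/[(k-1)!\,\varepsilon_n^2]$. If $d$ cumulants contribute equally, the optimal efficiency is exactly $1/d$.

As another example, a faint second mode at distance $\mu$ corresponds to $h_k=\mu^k/\sqrt{k!}$. The terms in (10) are then proportional to Poisson probabilities. One finds $e^*\approx0.13$ for $\mu=3$, and $e^*\sim1/(\mu\sqrt{2\pi})$ as $\mu\to\infty$.

### B. Shape of a discriminant contrast

Fix $(\varepsilon_n)$ and let $E$ be the span of $H_3,\dots,H_m$. For $x,z\in E$ and $0<t<1$, let $[x,z]_t$ be the point with coordinates $x_k+t^k(z_k-x_k)$. It describes the effect of mixing in a source with a small weight.

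*Lemma 6:* Let $\Phi$ be continuous and discriminant. Arbitrarily close to $[x,z]_t$ there is a point $v\in E$ for which some sequences $p_n^x,p_n^z,p_n^v$, with directions $x,z,v$, satisfy

$$\Phi(p_n^v)\le\max\{\Phi(p_n^x),\Phi(p_n^z)\}\quad\text{for all large }n.$$

*Lemma 7:* Let $D\subset E$ be closed, and suppose $[x,z]_t\in D$ for all $x,z\in D$ and $0<t<1$. Then $D$ is the Cartesian product of its coordinate projections.

These lemmas determine the leading term of a discriminant contrast, without any influence function.

*Theorem 4:* Let $\Phi$ be continuous and discriminant, with $\Phi\ge\Phi(\phi)=0$. Suppose there are $c_n>0$ and a continuous function $F$ on $E$ such that $\Phi(p_n)/c_n\to F(x)$ for every sequence with direction $x\in E$. Then

$$F(x)=\max_kF(x_kH_k).$$

*Proof:* For $c\ge0$, the set $\{F\le c\}$ is closed and contains $0$. By Lemmas 6 and 7, it is a product. Hence it contains $x$ if and only if it contains every $x_kH_k$. ∎

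In particular, $F$ cannot be a quadratic form of rank two or more. For negentropy, $F(x)=\frac12\sum x_k^2$. A discriminant contrast may select among the cumulants, but to leading order it cannot pool them.

### C. Proof of the bound

We prove (10) without assuming that a limit $F$ exists. Suppose instead that

$$e^*(h)<e_1<e_0<\underline e(h).$$

By the definition of $\underline e$, there is a positive $\delta<\min(1,\|h\|_{\mathcal H})$ such that $e(\phi(1+\varepsilon f))>e_0$ whenever $\varepsilon$ and the two quantities in (9) are below $\delta$.

Choose $m$ and $x^\circ\in E$ with $\|x^\circ-h\|_{\mathcal H}<\delta$ and $e^*(x^\circ)<e_1$. Let $\mathcal B\subset E$ be a closed coordinate box centered at $x^\circ$, so small that every $z\in\mathcal B$ satisfies $\|z-h\|_{\mathcal H}<\delta$ and

$$\sqrt{e_1}\,\|x^\circ\|_{\mathcal H}+\|z-x^\circ\|_{\mathcal H}<\sqrt{e_0}\,\|z\|_{\mathcal H}.\tag{12}$$

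For $d\in\mathcal H$, put

$$\Lambda d(y)=\frac1{\phi(y)}\int_y^\infty d(u)\phi(u)\,du=\sum_k\frac{d_k}{\sqrt k}H_{k-1}(y).$$

With norms now taken in $L^2(\phi)$, define the open cone

$$\mathcal C=\{d\in E:\ \|(x^\circ)'-\lambda\Lambda d\|^2<e_1\|x^\circ\|_{\mathcal H}^2\ \text{ for some }\lambda>0\}.$$

It contains $d^\circ=\sum_kkx_k^\circ H_k$, because $\Lambda d^\circ=(x^\circ)'$. Since $e^*(x^\circ)<e_1$, it also contains each vector $d^{(j)}$ obtained by setting the $j$th coordinate of $d^\circ$ to zero.

*Step 1: the contrast increases along $\mathcal C$.* Let $x,z\in\mathcal B$ with $x-z\in\mathcal C$, and let $\lambda$ be the corresponding multiplier. Take any sequences $\phi(1+\varepsilon_nf_n)$ and $\phi(1+\varepsilon_n\tilde f_n)$ with directions $z$ and $x$. On the segment from the first to the second,

$$p_s'+yp_s=\varepsilon_n\phi\,[(1-s)f_n'+s\tilde f_n'],\qquad P=\varepsilon_n\phi\,\Lambda(\tilde f_n-f_n),$$

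and $p_s/\phi\to1$ uniformly. For this $\lambda$, the ratio of the two integrals in (6) converges, uniformly in $s$, to

$$\frac{\|z_s'-\lambda\Lambda(x-z)\|^2}{\|z_s'\|^2},\qquad z_s=(1-s)z+sx.$$

This is less than $e_0$ by (12). By Lemma 2, for large $n$ the contrast is strictly smaller on the sequence with direction $z$.

*Step 2: a limiting sublevel set is a product.* Fix a sequence $p_n^\circ$ with direction $x^\circ$. Call $x\in\mathcal B$ *low* if some sequence with direction $x$ satisfies $\Phi(p_n)\le\Phi(p_n^\circ)$ for all large $n$. Let $D$ be the closure of the set of low points. Since $\mathcal C$ is open, Step 1 gives:

(∗) If $x\in D$, $z\in\mathcal B$ and $x-z\in\mathcal C$, then *every* sequence with direction $z$ satisfies $\Phi(p_n)<\Phi(p_n^\circ)$ for all large $n$.

Let $\mathcal B_0$ be the concentric box of half the size, and $D_0=D\cap\mathcal B_0$. Take $x,z\in D_0$ and a small $\nu>0$. The conclusion of (∗) holds for both $x-\nu d^\circ$ and $z-\nu d^\circ$. By Lemma 6, there are low points arbitrarily close to $[x,z]_t-\nu d^\circ$.

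Letting $\nu\to0$ gives $[x,z]_t\in D$. This point also lies in $\mathcal B_0$, since each of its coordinates is between those of $x$ and $z$. By Lemma 7, $D_0$ is a product.

*Step 3: contradiction.* For small $\nu>0$, all the vectors $d^{(j)}-\nu d^\circ$ lie in $\mathcal C$. As $x^\circ$ is low, (∗) shows that

$$x^\circ-\nu(d^{(j)}-\nu d^\circ)\in D_0,\qquad3\le j\le m.$$

The $j$th of these points has the same $j$th coordinate as $x^\circ+\nu^2d^\circ$. The latter point therefore belongs to $D_0$. Applying (∗) to it with $z=x^\circ$ gives $\Phi(p_n^\circ)<\Phi(p_n^\circ)$, which is absurd. This proves (10).

### D. Attainment of the bound

The $k$th term of (11) is a strictly increasing function of $|\kappa_k|$, bounded by $k^{-3k}$. Hence the maximum is attained and $\Phi^*$ is continuous. It vanishes only for the Gaussian distribution, which is determined by its moments. Near a non Gaussian density only finitely many terms matter. So $\Phi^*$ is regular, its influence functions being those of the maximal terms.

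Let $\mathbf w$ be a local maximum with $\Phi^*>0$. It is then a local maximum of some $|\sum_i\kappa_k(S_i)w_i^k|$, and the known argument for one cumulant applies [8], [13]. Changing the overall sign if needed, write this function as $\sum_ia_iw_i^k$, with value $\mu>0$. Stationarity gives $a_iw_i^k=\mu w_i^2$, so every term with $w_i\ne0$ is positive. With the signs fixed, the sum is strictly convex in the nonzero $w_i^2$. A local maximum can therefore have only one of them.

If instead $\Phi^*=0$ at a local maximum, all the polynomials $\sum_i\kappa_k(S_i)w_i^k$ vanish on an open subset of the sphere. All sources are then Gaussian. Thus $\Phi^*$ has no spurious maximum.

Finally, let $p_n$ have direction $h\ne0$, and put

$$m_j=\sqrt{j!}\int H_jp_n=\sqrt{j!}\,\varepsilon_n(f_n)_j.$$

As formal series, $\sum_{k\ge3}\kappa_kt^k/k!=\log(1+\sum_{j\ge3}m_jt^j/j!)$. Hence

$$\kappa_k=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}m_{|I|},\tag{13}$$

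where $\pi$ runs over the at most $k^k$ partitions of $\{1,\dots,k\}$. Once $\varepsilon_n\|f_n\|\le1$, bounding the terms with $|\pi|\ge2$ gives

$$\left|\frac{\kappa_k}{\sqrt{(k-1)!}}-\varepsilon_n\sqrt k\,(f_n)_k\right|\le k^{2k}\varepsilon_n^2\|f_n\|^2.\tag{14}$$

Put $M=\max_k\sqrt k\,|h_k|$. Using a fixed maximizing index in (14), we get $\Phi^*(p_n)\ge\varepsilon_n(M-o(1))$. Any index $k$ maximal in (11) therefore has $k^{3k}=O(1/\varepsilon_n)$, so the right side of (14) is $O(\varepsilon_n^{4/3})$ for that index. It follows that $\sqrt k\,|h_k|\ge M-o(1)$. Since $\sqrt k\,h_k\to0$, for large $n$ every maximal index lies in the finite set where $\sqrt k\,|h_k|=M$.

For such an index, (13) shows that the normalized estimating function is a polynomial tending to $\mathrm{sign}(h_k)H_{k-1}$. Also $-\rho/\varepsilon_n\to h'$ in $L^2(\phi)$. Thus (4) tends to $kh_k^2/\|h\|_{\mathcal H}^2=e^*(h)$. This completes the proof of Theorem 3. ∎

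## V. Conclusion

The spurious optima found in [4] for information-theoretic criteria are a consequence of their efficiency. A regular marginal contrast which avoids spurious maxima is arbitrarily inefficient on some log-concave sources, and on some sources arbitrarily close in χ² to any given density of $\mathcal D$. Near the Gaussian distribution, its locally uniform efficiency cannot exceed that of the best cumulant, and this bound is attained.

We have not determined the best efficiency of a discriminant contrast at a fixed density far from the Gaussian. There, Theorem 1 gives only an upper bound, and only for the densities $q_k$.

## Appendix: Proofs of Lemmas

**Proof of Lemma 1**

Let $\mathbf N$ be standard normal in $\mathbb R^K$. Conditioning a Gaussian vector on its projection gives

$$f(\mathbf w,y)=\mathrm E\prod_if_i\big(w_iy+\tau N_i-\tau w_i\mathbf w^{\mathrm T}\mathbf N\big).$$

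Each derivative of the integrand is bounded by $Ce^{C|y|+C\|\mathbf N\|}$, so one may differentiate under the expectation. In the positive case, the integrand is at least $C^{-1}e^{-C|y|-C\|\mathbf N\|}$. This bounds $1/f$, and hence its derivatives. ∎

**Proof of Lemma 2**

As $p_1-p_0$ has zero integral, $P$ can be computed from either end of the line. This gives $|P|\le C\phi_\tau e^{C|y|}$, and then $u=P/p_s\in\mathcal E$. We have $p_1-p_0=-(up_s)'$. Moreover $u$ is orthogonal to $1$ and $y$ in $L^2(p_s)$, because both densities are standardized.

Since $\rho=-(p_s'+yp_s)/p_s$, (6) is the hypothesis of (5) for $-u$. By (2) and (3), the lower right derivative of $s\mapsto\Phi(p_s)$ is positive on $[0,1)$. This function is continuous, so it is strictly increasing. ∎

**Proof of Lemma 3**

Put $U=\sum_{i\le k}U_i$, $N=\sum_{i\le k}N_i/\sqrt k$ and $\tau=\sigma/\sqrt{1+\sigma^2}$. Then $Y=U/\sqrt{k(1+\sigma^2)}+\tau N$.

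The variable $c_U=\mathrm E[U_1U_2|U]$ is the average of the $\binom k2$ orthonormal products $U_iU_j$. It has mean zero and variance $1/\binom k2$. Further, $V(Y)=\mathrm E[v_U|Y]$ with $v_U=(1-c_U+\sigma^2)/(1+\sigma^2)$. Differentiating the Gaussian mixtures $q_k$ and $Vq_k$ gives

$$\tau\rho(Y)=\mathrm E[N|Y]-\tau Y,\qquad\tau\omega(Y)=\mathrm E[v_UN|Y]-\tau Y.$$

Estimate $(U,N)$ from $Y$ by choosing the nearest mixture center. The estimate is exact with probability tending to one, and its second component has modulus at most $|N|$. Thus $N$ and $v_UN$ are within $o(1)$, in $L^2$, of functions of $Y$.

Consequently $\tau\rho(Y)\to N$ and $\tau\omega(Y)\to(1-c_U)N$ in $L^2$. By (7), $\eta_k\to1-1/\mathrm E(1-c_U)^2$, which is the stated limit. ∎

**Proof of Lemma 4**

We work before standardization, where the sources have variance $v=1+O(T^2e^{-T^2/2})$. The joint density of the first $k$ sources is proportional to

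$$\prod_i\phi(x_i)\sum_{\boldsymbol\xi\in\{0,\pm1\}^k}(a/2)^{\|\boldsymbol\xi\|^2}e^{iT\boldsymbol\xi^{\mathrm T}\mathbf x}.$$

Let $\mathbf w=(1,\dots,1)^{\mathrm T}/\sqrt k$, and let $\boldsymbol\xi^\perp$ be the part of $\boldsymbol\xi$ orthogonal to $\mathbf w$. Integrating one exponential against the Gaussian factor over $\mathbf w^{\mathrm T}\mathbf x=y$ gives

$$\phi(y)\exp\big(iTy\,\mathbf w^{\mathrm T}\boldsymbol\xi-T^2\|\boldsymbol\xi^\perp\|^2/2\big).$$

Inserting the weight $(x_1-x_2)^2/2-1$ multiplies this by $-T^2(\xi_1-\xi_2)^2/2$. Unless all the $\xi_i$ are equal,

$$\|\boldsymbol\xi^\perp\|^2=\frac1k\sum_{i<j}(\xi_i-\xi_j)^2\ge\frac{k-1}k\ge\frac12.$$

Hence, up to a common normalizing factor, $q_k=\phi Q$ and $(V-1)q_k=\phi R_1$, where

$$Q=1+2(a/2)^k\cos(\sqrt k\,Ty)+R_0.$$

Here $R_0$, $R_1$ and their first derivatives are uniformly $O(T^3e^{-T^2/4})$. Also $2^{-k}\le Q\le2^k$, because $Q$ is an average of $\prod_i(1+a\cos Tx_i)$.

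In terms of the unstandardized variable $y$, the standardized functions are

$$\omega-\rho=-\frac{[(V-v)q_k]'}{\sqrt v\,q_k},\qquad\rho=-\sqrt v\,\frac{Q'}Q+\frac{v-1}{\sqrt v}\,y.$$

The first is $O(T^3e^{-T^2/4})(1+|y|)$. In the second, the cosine term of $Q$ contributes a norm of order $a^kT$. This dominates the remainders, since $a\ge T^{-3}$. ∎

**Proof of Lemma 5**

Choose an even density $p^{(2)}\in\mathcal D_\tau$ whose characteristic function $\chi$ is within $1/10$ of $\cos t$ on $[0,8]$. Two narrow smooth bumps near $\pm1$, plus a small multiple of $\phi_\tau$, will do.

Fix smooth compactly supported functions $\beta_0,\beta_1,\beta_2$ with $\int x^i\beta_j=\delta_{ij}$ for $0\le i,j\le2$, and put

$$p^{(1)}=p\,(1+a\cos Tx)-\sum_jc_j\beta_j,\qquad c_j=a\int x^jp(x)\cos Tx\,dx=O(T^{-2}).$$

For large $T$ we have $p/3\le p^{(1)}\le2p$ and $p^{(1)}\in\mathcal D_\tau$. These are the two source densities. By Lemma 1, all output densities lie between $C^{-1}\phi_\tau e^{-C|y|}$ and $C\phi_\tau e^{C|y|}$, uniformly in $T$.

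Define the three angles by $T\tan\theta=t$, for $t=5\pi/3,\ 2\pi,\ 7\pi/3$. The image of $p(x_1)p^{(2)}(x_2)$ equals $p$ at $\theta=0$, and its first $\theta$-derivative vanishes there.

On the line $x_1\cos\theta+x_2\sin\theta=y$ we have $Tx_1=Ty/\cos\theta-tx_2$. The ripple therefore contributes

$$a\,\mathrm{Re}\,[e^{iTy/\cos\theta}M(\theta,y)],$$

where $M$ is the image density of $p(x_1)p^{(2)}(x_2)e^{-itx_2}$. Here $M(0,y)=\chi(t)p(y)$ and $T/\cos\theta=T+O(1/T)$.

By Lemma 1 and Taylor's formula, on both segments

$$p_s=p\,(1+b_s\cos Ty)+T^{-2}R_0+T^{-1}\mathrm{Re}(e^{iTy}R_1),$$

with $R_0/\phi_\tau$ and $R_1/\phi_\tau$ bounded in $\mathcal E$. The amplitude $b_s$ is affine in $s$, with $0.4a\le b_0\le0.6a$ and $0.9a\le b_1\le a$. This gives $\int(p_s-p)^2/p=b_s^2/2+o(1)\le a^2$.

Differentiation, and integration by parts from the nearer end of the line, give

$$p_s'+yp_s=-b_sT\,p\sin Ty+O(\phi_\tau e^{C|y|}),$$

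$$P=-(b_1-b_0)T^{-1}p\sin Ty+O(T^{-2}\phi_\tau e^{C|y|}).$$

The first formula, used on $[0,1]$, shows that the integral on the right of (6) is at least $T^2/C$. With $\lambda=b_sT^2/(b_1-b_0)$ the leading terms cancel, so the left side of (6) is bounded. ∎

**Proof of Lemma 6**

Let two sources have densities $\phi(1+\varepsilon_nf_n)$ and $\phi(1+\varepsilon_n\tilde f_n)$, with directions $x$ and $\tilde x$. Put $c=\cos\theta$ and $s=\sin\theta$, and let $N$ be standard normal. The output density is

$$\phi(y)\,\mathrm E\big\{[1+\varepsilon_nf_n(cy-sN)]\,[1+\varepsilon_n\tilde f_n(sy+cN)]\big\}.$$

Since $\mathrm E H_k(cy-sN)=c^kH_k(y)$, the linear terms divided by $\varepsilon_n$ converge in $\mathcal H$ to the point with coordinates $c^kx_k+s^k\tilde x_k$. The product term divided by $\varepsilon_n$ has $\mathcal H$ norm at most

$$\varepsilon_n\sup(|f_n|+|f_n'|)\,(\|\tilde f_n\|+\|\tilde f_n'\|)\to0.$$

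The second condition in (9) is also inherited. The outputs thus have direction $(c^kx_k+s^k\tilde x_k)_k$.

Take a small $\theta_1>0$, and put $\tilde x_k=(z_k-x_k\cos^k\theta_1)/\sin^k\theta_1$ and $\sin\theta_0=t\sin\theta_1$. The outputs at $0$, $\theta_1$ and $\theta_0$ have directions $x$, $z$ and $v$, where

$$v_k=x_k\cos^k\theta_0+t^k(z_k-x_k\cos^k\theta_1).$$

This point tends to $[x,z]_t$ as $\theta_1\to0$. If the asserted inequality failed, the sources would not both be Gaussian, and the contrast would have a local maximum in $(0,\theta_1)$. ∎

**Proof of Lemma 7**

We use a device familiar from Stone–Weierstrass theorems for $[0,1]$-valued functions [14]. Let $\mathcal M$ be the set of vectors $(\mu_k)$ such that $(x_k+\mu_k(z_k-x_k))_k\in D$ for all $x,z\in D$. This set is closed and contains $(t^k)_k$. It is stable under $\mu\mapsto1-\mu$, by exchanging $x$ and $z$, and under coordinatewise products, by iteration.

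It therefore contains $((1-t^k)^\ell)_k$ with $\ell=\lceil t^{-j-1/2}\rceil$. As $t\to0$, this vector tends to the indicator of $\{k>j\}$. Complements and products then give the indicator of each $\{k=j\}$.

Hence any coordinate of a point of $D$ may be replaced by the same coordinate of another point of $D$. This means that $D$ is a product. ∎
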